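# Taylor Lyapunov Networks with Finitely Many Inputs for Regions of Attraction of Infinite-Dimensional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which parts of the region of attraction of an evolution equation in a Hilbert space can be certified by a neural network that reads only the energy and finitely many modes of the state. Two obstacles arise: 1) the computational domain is not compact, and 2) the vector field is unbounded, while the unobserved modes need not be strongly damped. Assuming a one-sided growth bound and a local quadratic Lyapunov inequality, we first prove a Zubov theorem. It yields a necessary and sufficient condition, in terms of relaxed solutions, for certification by a Taylor Lyapunov network. Second, for one-sided Lipschitz systems and a suitable basis, we construct explicit networks that are Lyapunov functions for every value of their parameters and cover any compact subset of the maximal region of attraction. Neither result needs smoothing or compactness of the dynamics. Finally, we deduce that finite networks exhaust the maximal region of attraction of three classes of systems with an exponentially stable linearization: semilinear equations with a quasi-dissipative linear part and a nonlinearity that is Lipschitz on bounded sets, globally Lipschitz equations with one delay, and Navier–Stokes flows in smooth bounded domains. For semilinear equations with a compact nonlinearity, such as subcritical damped waves, the certifiable sets are exactly the bounded sets whose weak closure lies in the region of attraction.

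## 1 Introduction

The region of attraction (RoA) of an equilibrium describes the disturbances from which a system recovers. In finite dimension, neural networks can certify essentially all of it. Barreau and Bastianello (2024) restrict Zubov's theory to a compact computational domain, take the quadratic part of the candidate from the linearization, and learn only the remainder. The resulting Taylor Lyapunov networks are local Lyapunov functions for all weights, and they approximate a maximal Lyapunov function. That work leaves open how to handle stiff or high-dimensional systems, and how to obtain more of the Lyapunov conditions by design.

Partial differential equations and delay equations are the extreme case of both stiffness and dimension. They raise two new issues.

First, a network has finitely many inputs, whereas a ball of the state space is not compact. Universal approximation theorems therefore do not apply to a Lyapunov functional on such a ball.

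Second, the vector field is unbounded, so a small error on the gradient can change the orbital derivative by an arbitrary amount. For a parabolic equation, one may hope to neglect the high modes because they are strongly damped. Wave, transport and lattice equations offer no such mechanism.

We show that one additional input, the energy, resolves both issues. The squared distance to a finite-mode state is an affine function of the modes and the energy. Inequalities for these distances therefore survive weak limits, and they can replace smoothing.

### 1.1 Related works

*Neural Lyapunov functions.* Liu et al. (2025) learn and verify solutions of Zubov's equation. Liu (2026) proves that anchored networks exhaust the RoA when the vector field has a stable homogeneous leading part. Gaby et al. (2022) enforce positivity by design. These results are finite-dimensional, and the decrease condition away from the origin must be checked after training.

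*Infinite-dimensional systems.* General converse theorems, such as those of Mironchenko and Wirth (2019), give functionals defined through all trajectories, with no finite parametrization. Functionals of finitely many modes and the remaining energy were proposed for fluids by Goulart and Chernyshenko (2012). Fuentes et al. (2022) and Darrow et al. (2026) use them as sufficient conditions for global stability. We borrow this choice of inputs. Rosa and Temam (2022) use finite-mode functionals to bound time averages. For linear delay systems, Bajodek et al. (2022) prove that quadratic functionals built on finitely many Legendre projections are necessary for stability.

*Tools.* Our relaxed solutions adapt the integral solutions of Bénilan (1972) and the energy-variational solutions of Eiter and Lasarzik (2024). Mollifying the value function of a perturbed system is an idea found in Clarke et al. (1998) and Krylov (2000). Section 6 draws on trajectory funnels (Tedrake et al., 2010) and on extrema of quadratic functions (Geromel and Colaneri, 2006; McEneaney, 2007).

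### 1.2 Contributions

We know of no published theorem showing that finitely parametrized Lyapunov functionals exhaust the RoA of general semilinear or nonlinear delay equations. Under Assumptions 1 and 2 below, this paper makes three contributions.

First, we characterize the sets that can be certified by a function of finitely many modes and the energy, increasing in the energy. A Taylor Lyapunov network with one hidden layer suffices whenever any such function does (Theorem 3).

Second, for one-sided Lipschitz systems (Assumption 3), we give an architecture that satisfies the decrease condition on its whole sublevel set by design and covers every compact subset of the RoA. For smooth trajectories, we bound its size without reference to the dimension of the state space or the Lipschitz constant of the vector field (Theorem 4).

Third, we apply these results to semilinear, delay and Navier–Stokes equations (Theorems 5–7).

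### 1.3 Organization and notation

Sections 2 and 3 give the setting and the problems. Section 4 proves the stability theorems, and Section 5 treats their neural approximation. Section 6 gives the explicit construction, Section 7 the applications, and Section 8 concludes.

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space with inner product $(\cdot,\cdot)$ and orthonormal basis $(e_j)$. We identify $Y_m=\operatorname{span}(e_1,\dots,e_m)$ with $\mathbb R^m$, write $\Pi_m$ for the orthogonal projection onto it, and set $Y=\bigcup_mY_m$. The upper right Dini derivative is $D^+$. The constant $C$ may change from line to line.

## 2 Preliminaries

Consider
$$\dot u=f(u),\qquad f:\operatorname{dom}f\subset H\to H.\tag{1}$$
A continuous curve $u$ is a *solution* if, on each compact time interval, it is a uniform limit of $C^1$ curves $y^n$ in $\operatorname{dom}f$ such that $f\circ y^n$ is continuous and $\dot y^n-f(y^n)\to0$ in $L^2$. We assume that every initial state has a solution and that bounded maximal solutions are global. In Section 7.3 we use Leray–Hopf solutions instead.

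**Assumption 1.** For all $m$ and $r$, there is $C$ such that
$$(f(v),v-y)\le C(\|v\|^2+\|y\|^2)$$
for all $v\in\operatorname{dom}f$ and $y\in Y_m$ of norm at most $r$.

**Assumption 2.** There are $k\in\mathbb N$, a symmetric operator $P=\Pi_kP\Pi_k\succeq0$ and $\alpha,r_0>0$ such that
$$(f(v),v+Pv)\le-\alpha\|v\|^2\quad\text{for }v\in\operatorname{dom}f,\ \|v\|\le r_0.$$

In Section 7, Assumption 2 is derived from stability of the linearization. Although $f$ is unbounded, this assumption tolerates perturbations.

**Lemma 1.** *For every $m\ge k$ there is $\eta>0$ such that*
$$(f(v),(1+s)v+Pv-y)\le-\tfrac\alpha2\|v\|^2$$
*whenever $v\in\operatorname{dom}f$, $\|v\|\le r_0$, $|s|\le\eta$, $y\in Y_m$ and $\|y\|\le\eta\|v\|$.*

*Proof:* For $\eta<1/2$, write
$$(1+s)v+Pv-y=(1-2\eta)(v+Pv)+(2\eta+s)(v-y'),\qquad y'=\frac{y-2\eta Pv}{2\eta+s}.$$
Here $\eta\le2\eta+s\le3\eta$ and $\|y'\|\le(1+2\|P\|)\|v\|$. The two assumptions bound the left-hand side of the claim by $(-(1-2\eta)\alpha+C\eta)\|v\|^2$, with $C$ independent of $\eta$. Take $\eta$ small. □

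Assumptions 1 and 2 are in force through Section 6.

## 3 Problem statement

### 3.1 The computational domain and its compactification

The computational domain is the ball $\mathcal D=\{\|u\|\le R\}$. Reducing $r_0$ if needed, we take $r_0<R$.

**Definition 1.** The **maximal RoA in $\mathcal D$**, denoted $\mathcal R^*_{\mathcal D}$, is the set of initial states from which every maximal solution is global, satisfies $\sup_t\|u(t)\|<R$, and tends to $0$. The maximal RoA $\mathcal R^*$ is the union of these sets over $R$.

To recover compactness, we treat the energy as a separate variable. Let
$$X=\{\xi=(u,E)\in H\times\mathbb R:\|u\|^2\le E\},\qquad\iota(v)=(v,\|v\|^2),$$
with the weak topology on $u$ and the usual topology on $E$. Each set $\{E\le r^2\}$ is compact and metrizable. For $y\in Y$, define
$$\rho_y(\xi)=E-2(u,y)+\|y\|^2,\qquad h_y(\xi)=\sup\,\limsup_{n\to\infty}2(f(v_n),v_n-y).$$
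The supremum runs over sequences in $\operatorname{dom}f$ with $\iota(v_n)\to\xi$.

The function $\rho_y$ is continuous, and $\rho_y(\iota(v))=\|v-y\|^2$. The function $h_y$ takes values in $[-\infty,\infty)$ and is upper semicontinuous. By Assumption 1, it is bounded above on each set $\{E\le r^2\}$.

**Definition 2.** A **relaxed solution** on $[0,T)$, $0<T\le\infty$, is a locally bounded Borel curve $\xi$ in $X$ such that
$$\rho_y(\xi(t))-\rho_y(\xi(s))\le\int_s^th_y(\xi(\tau))\,d\tau\qquad\text{for all }y\in Y,\ s<t.\tag{2}$$
The **relaxed RoA** $\tilde{\mathcal R}_{\mathcal D}$ is the set of $(u_0,E_0)\in X$ with $E_0<R^2$ from which every relaxed solution satisfies $\sup_tE(t)<R^2$ and, if $T=\infty$, $E(t)\to0$.

**Lemma 2.**

i) *If $u$ is a solution, then $\iota\circ u$ is a relaxed solution. Hence $\iota(u_0)\in\tilde{\mathcal R}_{\mathcal D}$ implies $u_0\in\mathcal R^*_{\mathcal D}$.*

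ii) *A relaxed solution has one-sided limits in $X$. Its component $u$ is weakly continuous, and $E(t-)\ge E(t)\ge E(t+)$.*

*Proof:* i) Integrate $\frac d{dt}\|y^n-y\|^2=2(f(y^n),y^n-y)+2(\dot y^n-f(y^n),y^n-y)$. The last term tends to zero in $L^1$. The other is uniformly bounded above, so Fatou's lemma gives (2).

ii) On a compact interval, $\rho_y(\xi(t))-C_yt$ is nonincreasing for some $C_y$. The energy and each mode are affine combinations of the functions $\rho_y$, so the one-sided limits exist. Moreover,
$$\rho_y(\xi(t+))\le\rho_y(\xi(t))\le\rho_y(\xi(t-))\quad\text{for all }y\in Y.$$
The differences are affine in $y$ and have a fixed sign, so their linear parts vanish. Thus $u$ does not jump, and $y=0$ gives the claim on $E$. □

We will use an elementary comparison principle. If $g$ is right-continuous with left limits, then
$$g(t)\le g(t-)\ \text{ and }\ D^+g(t)\le-\kappa g(t)\ \text{ for all }t\quad\Longrightarrow\quad g(t)\le e^{-\kappa t}g(0).\tag{3}$$

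### 3.2 Problem formulation

The inputs of our networks are $x_m(u,E)=(\Pi_mu,E)$. For $E\le R^2$, they lie in the compact convex set
$$\Sigma_m=\{x=(a,E)\in\mathbb R^{m+1}:\|a\|^2\le E\le R^2\}.$$
We abbreviate $x_m(\iota(v))$ to $x_m(v)$. At a state $v\in\operatorname{dom}f$, the inputs have velocity
$$w_m(v)=\big(\Pi_mf(v),\,2(f(v),v)\big).$$
For $m\ge k$, the local Lyapunov function of Assumption 2 is $Q(a,E)=E+(Pa,a)$.

**Problem 1.** Characterize the sets that a function of finitely many such inputs can certify, and realize the certificate by a neural network.

**Problem 2.** Find systems for which the certified sets exhaust $\mathcal R^*_{\mathcal D}$, and construct the certificates explicitly.

Sections 4 and 5 solve Problem 1. Sections 6 and 7 address Problem 2.

## 4 Stability theorems on a computational domain

### 4.1 Lyapunov functions on $\mathcal D$

**Definition 3.** A function $\Phi$, of class $C^1$ near $\Sigma_m$, is a **Lyapunov function on $\mathcal D$** if, for some $\gamma>0$:

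- (L1) $\gamma E\le\Phi\le E/\gamma$ and $\partial_E\Phi>0$ on $\Sigma_m$;
- (L2) $\nabla\Phi(x_m(v))\cdot w_m(v)\le-\gamma\|v\|^2$ for all $v\in\mathcal D\cap\operatorname{dom}f$ with $\Phi(x_m(v))<1$;
- (L3) $\Phi\ge1$ on $\Sigma_m\cap\{E=R^2\}$.

It **certifies** $\mathcal K\subset X$ if $x_m(\mathcal K)\subset\Sigma_m$ and $\sup_{\mathcal K}\Phi\circ x_m<1$. It certifies $K\subset H$ if it certifies $\iota(K)$.

Condition (L2) concerns the exact orbital derivative of $V(v)=\Phi(\Pi_mv,\|v\|^2)$. The system is not truncated.

**Theorem 1.** *Let $\Phi$ be a Lyapunov function on $\mathcal D$, let $\xi$ be a relaxed solution, and put $x=x_m\circ\xi$. If $x(0)\in\Sigma_m$ and $\Phi(x(0))<1$, then*
$$\sup_tE(t)<R^2,\qquad\Phi(x(t))\le e^{-\gamma^2t}\Phi(x(0)).$$
*In particular, every certified subset of $X$ lies in $\tilde{\mathcal R}_{\mathcal D}$.*

*Proof:* For $p=(p_a,p_E)$ with $p_E>0$, let $y(p)=-p_a/(2p_E)\in Y_m$. Then
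$$p\cdot w_m(v)=2p_E(f(v),v-y(p)),\tag{4}$$
and $p\cdot x_m$ differs from $p_E\rho_{y(p)}$ by a constant.

*Local estimate:* Fix $x_0=(a_0,E_0)\in\Sigma_m$ with $\Phi(x_0)<1$, and $\varepsilon>0$. By (4) and Assumption 1, there is a ball $B$ around $\nabla\Phi(x_0)$ such that $p'\cdot w_m(v)\le C$ for $p'\in B$ and $v\in\mathcal D\cap\operatorname{dom}f$.

Let $\theta\in(0,1)$, and let $U$ be an open ball around $x_0$ on which $\Phi<1$ and $E<R^2$. If $U$ is small enough, then for all $p\in\nabla\Phi(U)$ and all $v\in\operatorname{dom}f$ with $x_m(v)\in U$ we can write
$$p=(1-\theta)\nabla\Phi(x_m(v))+\theta p',\qquad p'\in B.$$
Hence $p\cdot w_m(v)\le-(1-\theta)\gamma\|v\|^2+\theta C$. Choosing first $\theta$ and then $U$, we make this at most $-\gamma E_0+\varepsilon$. Since $U$ is open,
$$p_Eh_{y(p)}\le-\gamma E_0+\varepsilon\quad\text{on }x_m^{-1}(U).$$

Suppose that $x([s,t])\subset U$. By the mean value theorem, $\Phi(x(t))-\Phi(x(s))=p\cdot(x(t)-x(s))$ for some $p\in\nabla\Phi(U)$. By (2), this is at most $(-\gamma E_0+\varepsilon)(t-s)$.

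Applying this with $x_0=x(t+)$, we find that $g(t)=\Phi(x(t+))$ satisfies
$$D^+g(t)\le-\gamma E(t+)\le-\gamma^2g(t)\tag{5}$$
whenever $x(t+)\in\Sigma_m$ and $g(t)<1$.

*Continuation:* By Lemma 2 and (L1), jumps do not increase $\Phi$. So (3) gives the decay estimate on the maximal initial interval on which $x\in\Sigma_m$ and $\Phi(x)<1$.

On that interval, $x$ stays in the compact set $S=\Sigma_m\cap\{\Phi\le\Phi(x(0))\}$, which misses $\{E=R^2\}$ by (L3). If the interval ended at some $t_*<T$, then $x(t_*)$ and $x(t_*+)$ would also belong to $S$. The interval would then extend beyond $t_*$, a contradiction. □

### 4.2 Zubov theorem on a computational domain

We now construct a smooth solution of a Zubov inequality that depends on finitely many inputs.

**Theorem 2.** *Let $\mathcal K\subset\tilde{\mathcal R}_{\mathcal D}$ be compact. There are $m\ge k$, $\mu\in(0,1)$ and $W\in C^\infty(\mathbb R^{m+1},[0,1])$ such that:*

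i) *$\partial_EW\ge0$, $W=0$ near the origin, and $W=1$ on $\{E=R^2\}$;*

ii) *$W\le1-\mu$ on $x_m(\mathcal K)$;*

iii) *for all $v\in\mathcal D\cap\operatorname{dom}f$,*
$$\nabla W(x_m(v))\cdot w_m(v)\le-\chi(v)\big(1-W(x_m(v))\big),\tag{6}$$
*where $\chi(v)=1$ if $\|v\|\ge r_0$ and $\chi(v)=0$ otherwise.*

*Proof:* An *$m$-chain* is a path in $\mathbb R^{m+1}$ made of finitely many moves, possibly none, of two kinds:

- a *drop* lowers $E$ instantaneously and leaves $a$ unchanged;
- a *step* has constant velocity $w_m(v)$ for some $v\in\operatorname{dom}f$, and stays in the open ball of radius $1/m$ around $x_m(v)$.

Thus the unobserved part of the state may be chosen anew at each step.

Let $\ell=r_0^2/2$. Set $\Theta_m(x)=\infty$ if some $m$-chain from $x$ visits $\{E>R^2-1/m\}$. Otherwise, let $\Theta_m(x)$ be the supremum, over $m$-chains from $x$, of the time spent in $\{Q>\ell\}$.

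A small translate of a chain is a chain, and both sets are open. Hence $\Theta_m$ is lower semicontinuous. It is nondecreasing in $E$ because drops are allowed.

*Step 1: for large $m$, chains cannot leave $\{Q<\ell\}$.* Drops lower $Q$. Consider a point $(a,E)$ with $Q=\ell$ on a step generated by $v$. For large $m$,
$$\frac{\ell}{2(1+\|P\|)}\le\|v\|^2\le r_0^2.$$
The derivative of $Q$ along the step at this point is $2(f(v),v+Pv-y)$, where $y=P(\Pi_mv-a)\in Y_k$ has norm at most $\|P\|/m$. By Lemma 1 with the fixed index $k$, this derivative is negative for large $m$. A chain therefore cannot reach the level $\ell$ from below.

In particular, $\Theta_m=0$ on $\{Q<\ell\}$ for large $m$, since $E\le Q$.

*Step 2: for large $m$, $\Theta_m\le m$ within distance $1/m$ of $x_m(\mathcal K)$.* Suppose not. For infinitely many $m$, some chain $x^m$ starts within $1/m$ of $x_m(\mathcal K)$ and either visits $\{E>R^2-1/m\}$ or spends more than time $m$ in $\{Q>\ell\}$.

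Stop it at $t_m$, the smaller of $m$ and the first time at which $E\ge R^2-1/m$. By Step 1, $Q\ge\ell$ on $[0,t_m]$. Parametrize $x^m$ left-continuously, and let $v^m(t)\in\mathcal D$ generate the step at time $t$. For fixed $y\in Y$ and large $m$,
$$\rho_y(x^m(t))-\rho_y(x^m(s))\le\int_s^t2(f(v^m),v^m-y)\,d\tau\le C_y(t-s),\tag{7}$$
with $C_y$ independent of $m$. If $t_m<m$, the case $y=0$ gives
$$E^m(s)\ge R^2-1/m-C_0(t_m-s).\tag{8}$$

Pass to a subsequence with $t_m\to t_*\in[0,\infty]$. Since $\max_{\mathcal K}E<R^2$, inequality (8) at $s=0$ shows that $t_*>0$.

Apply Helly's selection theorem to $\rho_y(x^m(t))-C_yt$ for $y=0,e_1,e_2,\dots$, and take a diagonal subsequence. Then $x^m(t)$ converges, weakly in its first component, to some $\xi(t)\in X$ for every $t<t_*$. By compactness, $\xi(0)\in\mathcal K$.

Since $x_m(v^m(t))$ is within $1/m$ of $x^m(t)$, we also have $\iota(v^m(t))\to\xi(t)$ for $0<t<t_*$. Fatou's lemma in (7) shows that $\xi$ is a relaxed solution on $[0,t_*)$.

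If $t_*<\infty$, then (8) gives $\sup E\ge R^2$. If $t_*=\infty$, then $(1+\|P\|)E\ge Q\ge\ell$ for all time. Both cases contradict $\xi(0)\in\tilde{\mathcal R}_{\mathcal D}$.

*Step 3: smoothing.* Fix a large $m$, and set $\mu=e^{-m}$ and $Z=e^{-\Theta_m}$. Let $1-W$ be the convolution of $Z$ with a smooth probability density supported in the ball of radius $1/(2m)$. Properties i) and ii) follow from the definition of $\Theta_m$ and Steps 1 and 2.

Let $v\in\mathcal D\cap\operatorname{dom}f$, $x=x_m(v)$ and $w=w_m(v)$. If $\|z\|\le1/(2m)$ and $t\|w\|<1/(2m)$, then the segment from $x+z$ to $x+z+tw$ is a step. When $\chi(v)=1$, it lies in $\{E>\ell\}\subset\{Q>\ell\}$. Prepending this step to a chain gives
$$Z(x+z+tw)\ge e^{t\chi(v)}Z(x+z).$$
Average over $z$ and differentiate at $t=0$ to obtain (6). □

## 5 Universal approximation of Lyapunov functions

### 5.1 Architecture design

Fix a nonpolynomial activation $\sigma\in C^1(\mathbb R)$.

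**Definition 4.** A **Taylor Lyapunov network** with $m\ge k$ modes is a function
$$\Phi(a,E)=c\,Q(a,E)+E^2N(a,E),$$
where $c>0$ and $N$ is a network with one hidden layer and activation $\sigma$.

As in Barreau and Bastianello (2024), the leading term is prescribed and the remainder has higher order. Their cubic monomials, which would be infinitely many here, are replaced by the single factor $E^2=\|u\|^4$.

**Proposition 1.** *Let $\Psi=Q+E^2M$, with $M$ of class $C^1$ near $\Sigma_m$, and consider the inequalities*
$$\tfrac12E\le\Psi\le(2+\|P\|)E,\qquad\partial_E\Psi\ge\tfrac12,\tag{9}$$
$$\nabla\Psi(x_m(v))\cdot w_m(v)\le-\alpha\|v\|^2.\tag{10}$$

i) *They hold when the energy is small enough. Hence every Taylor Lyapunov network is a local Lyapunov function.*

ii) *There are $\varepsilon_1,C_1>0$, independent of $M$, with the following property. If $\|M\|_{C^1(\Sigma_m)}\le\varepsilon_1$, then (9) holds on $\Sigma_m$ and (10) holds for $\|v\|\le r_0$. Moreover, $\Psi\le C_1$ on $\Sigma_m$, and the left-hand side of (10) is at most $C_1$ on $\mathcal D\cap\operatorname{dom}f$.*

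*Proof:* Put $s=2EM+E^2\partial_EM$ and $y=-\frac12E^2\nabla_aM$. Then $\partial_E\Psi=1+s$ and
$$\nabla\Psi(x_m(v))\cdot w_m(v)=2(f(v),(1+s)v+Pv-y).$$
In both cases, $E|M|$, $|s|$ and $\|y\|/\sqrt E$ are as small as we wish. This gives (9), and Lemma 1 gives (10). The last bound follows from Assumption 1 after factoring out $1+s$. □

### 5.2 Universal approximation theorem

**Theorem 3.** *Under Assumptions 1 and 2, the following are equivalent for a compact set $\mathcal K\subset X$:*

i) *$\mathcal K\subset\tilde{\mathcal R}_{\mathcal D}$;*

ii) *some Lyapunov function on $\mathcal D$ certifies $\mathcal K$;*

iii) *some Taylor Lyapunov network is a Lyapunov function on $\mathcal D$ and certifies $\mathcal K$.*

*Moreover, $\tilde{\mathcal R}_{\mathcal D}$ is open in $X$.*

*Proof:* Clearly iii) implies ii), and ii) implies i) by Theorem 1.

Assume i). Take $m,\mu,W$ from Theorem 2, take $\varepsilon_1,C_1$ from Proposition 1, and set $c=\mu/(4C_1)$. On $\Sigma_m$, the energy vanishes only at the origin, and $W$ vanishes near that point. So $W/E^2$ is smooth near $\Sigma_m$.

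Networks with one hidden layer and a nonpolynomial $C^1$ activation approximate any $C^1$ function, together with its gradient, uniformly on compact sets (Pinkus, 1999, Theorem 4.1). Choose such a network $N$ for which $M=(N-W/E^2)/c$ satisfies $\|M\|_{C^1(\Sigma_m)}\le\varepsilon_1$. With $\Psi=Q+E^2M$, the function
$$\Phi=\frac{cQ+E^2N}{1-\mu/2}=\frac{W+c\Psi}{1-\mu/2}$$
is a Taylor Lyapunov network.

*Positivity and boundary condition:* (L1) and (L3) follow from (9) and Theorem 2 i).

*Inclusion of $\mathcal K$:* On $x_m(\mathcal K)$ we have $W+c\Psi\le1-3\mu/4<1-\mu/2$.

*Orbital derivative:* Where $\Phi<1$, we have $1-W>\mu/2$. By (6), the orbital derivative of $W+c\Psi$ there is at most $-\mu/2+cC_1=-\mu/4$ if $\|v\|\ge r_0$. It is at most $-c\alpha\|v\|^2$ otherwise. This proves (L2).

Finally, apply the equivalence to a single point. The resulting set $\{E<R^2,\ \Phi\circ x_m<1\}$ is an open neighborhood of that point, and it lies in $\tilde{\mathcal R}_{\mathcal D}$ by Theorem 1. □

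**Remark 1.** Suppose that $Y\subset\operatorname{dom}f$. For $n\ge m$ and $v\in Y_n$, the gradient of $V=\Phi\circ x_m$ at $v$ lies in $Y_n$. The same network is therefore a Lyapunov function for every Galerkin truncation $\dot v=\Pi_nf(v)$ with $n\ge m$, whatever its dimension and stiffness.

## 6 Practical implementation

Theorem 3 is not constructive, and it involves relaxed solutions. Both drawbacks disappear under the following assumption.

**Assumption 3.** There is $L\ge0$ such that
$$(f(v)-f(y),v-y)\le L\|v-y\|^2\quad\text{for }v,y\in\mathcal D\cap\operatorname{dom}f.$$
In addition, each $y\in\operatorname{dom}f$ is a limit of points $y^n\in Y\cap\operatorname{dom}f$ with $f(y^n)\to f(y)$.

A *track* consists of numbers $\tau,\varepsilon>0$ and points $y_0,\dots,y_n\in Y\cap\operatorname{dom}f$ of norm less than $R$. The points may come from a simulation, but they are arbitrary. Put
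$$\Delta_i=y_{i+1}-y_i,\qquad\delta_i=f(y_i)-\Delta_i/\tau,\qquad\beta_*=2(1+\|P\|)/r_0^2.$$
Starting from $\beta_n=\beta_*$ and $b_n=\beta_*\|y_n\|^2$, define backwards
$$\begin{aligned}\beta_i&=\max\{(1+(2L+1)\tau)\beta_{i+1},\ (R-\|y_i\|)^{-2}\},\\ b_i&=b_{i+1}+\beta_{i+1}\big(\|\Delta_i\|^2+\tau\|\delta_i\|^2\big)+\varepsilon\tau,\end{aligned}\tag{11}$$
and let $\varphi_i=\beta_i\rho_{y_i}+b_i$.

**Definition 5.** Given finitely many tracks, the **track network** $V$ is the minimum of $Q/r_0^2$ and of the units $\varphi_0,\dots,\varphi_{n-1}$ of every track.

Each unit is affine in $(a,E)$. So $V$ consists of the prescribed quadratic term, one affine layer, and min-pooling.

**Theorem 4.** *Let Assumptions 1–3 hold.*

i) *For every track network there is $\kappa>0$ such that $V(\xi(t))\le e^{-\kappa t}V(\xi(0))$ along all relaxed solutions with $V(\xi(0))<1$. Moreover, $\{V<1\}\subset\tilde{\mathcal R}_{\mathcal D}$.*

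ii) *For every compact $K\subset\mathcal R^*_{\mathcal D}$, some track network satisfies $V<1$ on $\iota(K)$.*

iii) *Suppose also that, for some $T,d,M>0$, the solutions from $K$ are classical and $C^2$ on $[0,T]$, with*
$$\|u\|\le R-2d,\qquad\|\dot u\|,\|\ddot u\|\le M,\qquad\beta_*\|u(T)\|^2\le\tfrac18.$$
*Let $\Lambda=e^{(2L+1)T}\max\{\beta_*,d^{-2}\}$, and suppose that $\mathcal N$ balls of radius $1/(2\sqrt\Lambda)$ centered in $K$ cover $K$. Then $\mathcal N\lceil T+16\Lambda M^2T^2\rceil$ units suffice in ii).*

*Proof:* i) Write $\rho_i=\rho_{y_i}$. For $v\in\mathcal D\cap\operatorname{dom}f$, Assumption 3 gives
$$2\tau(f(v),v-y_i)\le2L\tau\rho_i+2(\Delta_i,v-y_i)+2\tau(\delta_i,v-y_i).$$
We have $2(\Delta_i,v-y_i)=\rho_i-\rho_{i+1}+\|\Delta_i\|^2$ and $2(\delta_i,v-y_i)\le\rho_i+\|\delta_i\|^2$. Multiply by $\beta_{i+1}$, use (11), and pass to the limit defining $h_{y_i}$. This yields
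$$\tau\beta_{i+1}h_{y_i}\le\varphi_i-\varphi_{i+1}-\varepsilon\tau\quad\text{on }\{E<R^2\}.\tag{12}$$

Since $\rho_y+\|y\|^2\ge E/2$ on $X$, we have $\varphi_n\ge Q/r_0^2$. Therefore $\varphi_{i+1}\ge V$ for every $i<n$. Since $\sqrt E\le\sqrt{\rho_y}+\|y\|$, the choice of $\beta_i$ shows that $E$ stays below a constant less than $R^2$ on each set $\{V\le c\}$ with $c<1$.

Let $g(t)=V(\xi(t+))$, and suppose that $g(t)<1$. There are two cases.

- If a unit $\varphi_i$ attains the minimum at $\xi(t+)$, then (2) and (12) give $D^+g(t)\le-\varepsilon\beta_i/\beta_{i+1}\le-\varepsilon g(t)$.
- If $Q/r_0^2$ attains it, we use that $Q/r_0^2$ is a Lyapunov function on the ball of radius $r_0$. Then (5) gives $D^+g(t)\le-\gamma^2g(t)$.

Jumps do not increase $V$. The decay estimate follows from (3) and the continuation argument of Theorem 1. The biases $b_i$ with $i<n$ are positive, so $V\to0$ implies $E\to0$.

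ii) Let $u$ be a maximal solution from $u_0\in K$. Choose $d,T>0$ with $\|u\|\le R-2d$ and $\beta_*\|u(T)\|^2\le1/8$, and define $\Lambda$ as in iii).

Take an approximating $C^1$ curve $y$ on $[0,T]$, within distance less than $d$ of $u$. Put $\tau=T/n$, $y_i=y(i\tau)$ and $\varepsilon=1/(8T)$. Then $\beta_i\le\Lambda$ for all $i$, and
$$b_0\le\beta_*\|y(T)\|^2+\tfrac18+\Lambda\sum_{i<n}\big(\|\Delta_i\|^2+\tau\|\delta_i\|^2\big).$$
As $n\to\infty$, the sum tends to $\int_0^T\|f(y)-\dot y\|^2dt$.

We can thus choose $y$ and then $n$ so that $b_0<1/2$ and $\|y_0-u_0\|<1/(10\sqrt\Lambda)$. The coefficients (11) depend continuously on the pairs $(y_i,f(y_i))$. By Assumption 3, these bounds persist after moving the $y_i$ into $Y\cap\operatorname{dom}f$.

For $\|v-u_0\|\le1/(2\sqrt\Lambda)$, we then have $\varphi_0(\iota(v))\le(3/5)^2+1/2<1$. Finitely many such balls cover $K$.

iii) Repeat this construction with $y=u$ for the center of each covering ball. Then $\|\Delta_i\|\le M\tau$ and $\|\delta_i\|\le M\tau$. For $n=\lceil T+16\Lambda M^2T^2\rceil$ we have $\tau\le1$, and the sum is at most $2M^2T\tau\le1/(8\Lambda)$. Hence $b_0\le3/8$. □

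By part i), the points of a track network can be trained in any way without a later verification step. Only $L$ and the local data of Assumption 2 must be known.

**Corollary 1.** *Under Assumptions 1–3, every compact subset of $\mathcal R^*_{\mathcal D}$ is certified by a Taylor Lyapunov network, and the union of the certified subsets of $H$ is exactly $\mathcal R^*_{\mathcal D}$. For every Borel probability measure on $H$, a certified set can have measure arbitrarily close to that of $\mathcal R^*_{\mathcal D}$.*

*Proof:* By Theorem 4 and Lemma 2, $\mathcal R^*_{\mathcal D}=\iota^{-1}(\tilde{\mathcal R}_{\mathcal D})$, which is open. Apply Theorem 3 to $\iota(K)$. The last claim follows from inner regularity of Borel probability measures on $H$. □

## 7 Applications and discussion

### 7.1 Semilinear equations

Let $f=A+F$ on $\operatorname{dom}A$. Assume that:

- $A$ generates an exponentially stable $C_0$-semigroup;
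- $(Av,v)_0\le\omega\|v\|_0^2$ for the original inner product and some $\omega\ge0$;
- $F:H\to H$ is Lipschitz on bounded sets, and $F(v)=o(\|v\|_0)$ at the origin.

As energy, we take the quadratic Lyapunov functional of the linearization,
$$\|v\|^2=\|v\|_0^2+(2\omega+1)\int_0^\infty\|e^{tA}v\|_0^2\,dt.$$
This is an equivalent Hilbert norm, and $2(Av,v)\le-\|v\|_0^2\le-2\alpha_1\|v\|^2$ for some $\alpha_1>0$. Let $A^*$ be the adjoint for this norm. We choose the basis by orthonormalizing the union of two countable sets, dense in $\operatorname{dom}A$ and in $\operatorname{dom}A^*$ for their graph norms.

**Theorem 5.** *In this setting:*

i) *Theorem 4 and Corollary 1 hold for mild solutions and every $R$.*

ii) *Suppose that $F$ is compact, in the sense that it maps weakly convergent sequences to strongly convergent ones. Then $K\subset H$ is certified by a Taylor Lyapunov network, for some $R$, if and only if $K$ is bounded and its weak closure lies in $\mathcal R^*$.*

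*Proof:* i) On $Y_m$, choose a linear splitting $y=y'+y''$ with $y'\in\operatorname{dom}A$ and $y''\in\operatorname{dom}A^*$. Then
$$(Av,v-y)=(A(v-y'),v-y')+(Ay',v-y')-(v,A^*y'').$$
The first term is nonpositive, which gives Assumption 1. Assumption 2 holds with $P=0$, and Assumption 3 is immediate.

Given a mild solution $u$, approximate $u(0)$ by points of $\operatorname{dom}A$ and $F\circ u$ by $C^1$ functions. The corresponding linear problems have classical solutions (Pazy, 1983, Section 4.2), which approximate $u$ as required in Section 2. Conversely, such limits are mild solutions by the variation of constants formula. Bounded maximal mild solutions are global (Pazy, 1983, Section 6.1).

ii) *Necessity:* Since $\Phi$ increases with $E$, the set $\{v\in\mathcal D:\Phi(x_m(v))\le c\}$ is weakly compact. For $c<1$, it lies in $\mathcal R^*$ by Theorem 1.

*Sufficiency:* Let $u_0\in\mathcal R^*$, and let $(u,E)$ be a relaxed solution from $(u_0,E_0)$, with any $E_0\ge\|u_0\|^2$. For $z\in Y\cap\operatorname{dom}A^*$ and $\lambda\in\mathbb R$, compactness of $F$ gives
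$$h_{\lambda z}(u,E)\le-2\alpha_1E+2(F(u),u)-2\lambda\big[(u,A^*z)+(F(u),z)\big].$$
Insert this in (2) and let $\lambda\to\pm\infty$. We obtain
$$(u(t),z)=(u_0,z)+\int_0^t\big[(u,A^*z)+(F(u),z)\big]\,d\tau,$$
and this extends to all $z\in\operatorname{dom}A^*$ by density.

The forcing $F\circ u$ is continuous by Lemma 2. Subtract from $u$ the mild solution of the linear problem with this forcing and initial state $u_0$. The time primitive of the difference is a continuous weak solution of $\dot v=Av$ with zero initial value. Such solutions are unique (Ball, 1977), so it vanishes. Hence $u$ is the mild solution of (1) from $u_0$.

The case $\lambda=0$ now gives
$$E(t)\le e^{-2\alpha_1t}E_0+2\int_0^te^{-2\alpha_1(t-\tau)}(F(u),u)\,d\tau.$$
The right-hand side depends only on $(u_0,E_0)$ and $t$. It is bounded and tends to zero. So $(u_0,E_0)\in\tilde{\mathcal R}_{\mathcal D}$ for large $R$.

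The closure of $\iota(K)$ in $X$ is compact and consists of such points. The sets $\tilde{\mathcal R}_{\mathcal D}$ are open and increase with $R$, so one of them contains it. Theorem 3 concludes the proof. □

For example, consider
$$z_{tt}-\Delta z+b(x)z_t=|z|^{p-1}z$$
on a smooth bounded domain of $\mathbb R^3$, with Dirichlet conditions and $H=H_0^1\times L^2$. If $b\ge0$ is bounded, and is bounded away from zero near the boundary, then the linear part is exponentially stable (Zuazua, 1990). Part i) applies for $1<p\le3$. Part ii) applies for $1<p<3$, and every closed ball contained in $\mathcal R^*$ then has a finite certificate.

**Remark 2.** Part ii) fails without compactness of $F$. On $\ell^2(\mathbb N;\mathbb R^2)$ with its usual norm, take independent copies of
$$\dot z_1=-z_1+z_1z_2,\qquad\dot z_2=-z_2.$$
Since $|z_1(t)|\le|z_1(0)|e^{|z_2(0)|-t}$, we have $\mathcal R^*=H$. Let $v_n$ equal $(2,2)$ in the $n$th copy and zero elsewhere. Then $(f(v_n),v_n)=0$, and both $v_n$ and $f(v_n)$ tend weakly to zero. Thus $h_y(0,8)\ge0$ for all $y$, and the constant curve $(0,8)$ is a relaxed solution. By Theorem 1, the closed ball of radius $\sqrt8$ cannot be certified.

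### 7.2 Delay equations

In the remaining examples we keep an explicit energy and obtain $P$ from the next lemma.

**Lemma 3.** *Let $A$ generate an exponentially stable $C_0$-semigroup, and let $\|\cdot\|_*\ge\|\cdot\|$ be a norm on $\operatorname{dom}A$. Assume that:*

- *$2(Av,v)\le-\|v\|_*^2+M\|\Pi_lv\|^2$ for some $M\ge0$ and $l$;*
- *each $z\in\operatorname{dom}A^*$ is a limit of points $y_n\in Y$ with $|(Av,y_n-z)|\le o(1)\|v\|_*$ uniformly in $v$.*

*Then $2(Av,v+Pv)\le-\frac12\|v\|_*^2$ for some $k$ and some symmetric $P=\Pi_kP\Pi_k\succeq0$.*

The proof is in Appendix A.

Consider
$$\dot z(t)=g(z(t),z(t-1)),\qquad z(t)\in\mathbb R^n.$$
Assume that $g$ is globally Lipschitz and differentiable at the origin, that $g(0,0)=0$, and that all characteristic roots of the linearization have negative real part.

Following Webb (1976), we work in a weighted product space. Let $H=\mathbb R^n\times L^2(-1,0;\mathbb R^n)$ with
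$$\|(z,\phi)\|^2=|z|^2+\int_{-1}^0e^\theta|\phi(\theta)|^2d\theta.$$
The domain of $f$ consists of the pairs $v=(z,\phi)$ with $\phi\in H^1$ and $\phi(0)=z$. Writing $\zeta=\phi(-1)$, we have $f(v)=(g(z,\zeta),\phi')$.

The basis starts with that of $\mathbb R^n\times\{0\}$. It continues with the pairs $(0,\psi)$, where $\psi$ runs over orthonormal vector polynomials ordered by degree. For $y=(\eta,\psi)\in\mathbb R^n\times H^1$, integration by parts gives
$$\begin{aligned}2(f(v),v)&=2z\cdot g(z,\zeta)+2|z|^2-e^{-1}|\zeta|^2-\|v\|^2,\\ (f(v),y)&=\eta\cdot g(z,\zeta)+z\cdot\psi(0)-e^{-1}\zeta\cdot\psi(-1)-\int_{-1}^0e^\theta\phi\cdot(\psi+\psi')\,d\theta.\end{aligned}\tag{13}$$
For $m\ge n$, these formulas express $w_m(v)$ as an explicit function $G_m(x_m(v),\zeta)$.

**Theorem 6.** *Under these assumptions, Theorem 4 and Corollary 1 hold for every $R$. For $m\ge n$, condition (L2) is equivalent to the finite-dimensional inequality*
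$$\nabla\Phi(x)\cdot G_m(x,\zeta)\le-\gamma E\quad\text{for all }\zeta\in\mathbb R^n\text{ and }x\in\Sigma_m\text{ with }\Phi(x)<1.$$

*Proof:* In (13), the term $-e^{-1}|\zeta|^2$ absorbs all terms of linear growth in $\zeta$. This gives Assumption 1. The same computation for the difference of two states, together with density of polynomials in $H^1$, gives Assumption 3.

Let $z$ be the usual global solution for an $L^2$ history. Approximate it by smooth functions $p_j$, both in $L^2(-1,0)$ and in $H^1(0,T)$. The curves $(p_j(t),p_j(t+\cdot))$ show that it is a solution in the sense of Section 2. It is the only one, by Assumption 3 and Grönwall's lemma.

Let $A$ be the operator obtained by linearizing $g$. The condition on the roots makes its semigroup exponentially stable (Curtain and Zwart, 1995, Section 5.1). With $\|v\|_*^2=\|v\|^2+|\zeta|^2/4$, the first identity in (13) gives
$$2(Av,v)\le-\|v\|_*^2+M|z|^2.$$
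Testing against compactly supported histories shows that $\operatorname{dom}A^*\subset\mathbb R^n\times H^1$. The second identity in (13) gives $|(Av,y)|\le C\|v\|_*(|\eta|+\|\psi\|_{H^1})$. So Lemma 3 applies.

Since $g$ is globally Lipschitz and differentiable at the origin, for each $\varepsilon>0$ we have
$$\|f(v)-Av\|\le\varepsilon\|v\|_*+C_\varepsilon\|v\|_*^2.$$
Therefore $|(f(v)-Av,v+Pv)|\le C(\varepsilon+C_\varepsilon\|v\|)\|v\|_*^2$. Taking $\varepsilon$ and then $r_0$ small proves Assumption 2.

The last claim holds by continuity, because the pairs $(x_m(v),\phi(-1))$ with $v\in\mathcal D\cap\operatorname{dom}f$ are dense in $\Sigma_m\times\mathbb R^n$. □

### 7.3 Navier–Stokes flows

Theorem 3 does not require uniqueness of solutions. Let $U$ be a smooth steady flow with viscosity $\nu>0$ in a smooth bounded domain of $\mathbb R^2$ or $\mathbb R^3$. Let $H$ be the usual $L^2$ space of solenoidal fields, $H_1=H\cap H_0^1$, and $(e_j)$ the Stokes eigenfunctions. Perturbations of $U$ satisfy (1) on $\operatorname{dom}f=H_1\cap H^2$, with
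$$(f(v),y)=F_y(v):=-\mathfrak a(v,y)+\int v\cdot(v\cdot\nabla)y,$$
$$\mathfrak a(v,y)=\int\nu\nabla v:\nabla y+(U\cdot\nabla v+v\cdot\nabla U)\cdot y.$$
For $y\in Y$, the function $F_y$ extends continuously to $H$.

A *Leray–Hopf solution* is a weakly continuous curve $u\in L^2_{\rm loc}([0,\infty);H_1)$ such that $\frac d{dt}(u,y)=F_y(u)$ for all $y\in Y$, and
$$\|u(t)\|^2+2\int_s^t\mathfrak a(u,u)\,d\tau\le\|u(s)\|^2$$
for $s=0$, for almost every $s>0$, and for all $t\ge s$. The standard Galerkin construction provides one for each initial state (see Robinson et al., 2016). We define $\mathcal R^*_{\mathcal D}$ using all of them.

**Theorem 7.** *Suppose that the linearized semigroup is exponentially stable. Then every certified subset of $H$ lies in $\mathcal R^*_{\mathcal D}$, and every compact subset of $\mathcal R^*_{\mathcal D}$ is certified by a Taylor Lyapunov network. The ball $\{\|u\|\le r\}$ is also certified by such a network whenever $\{\|u\|\le r'\}\subset\mathcal R^*_{\mathcal D}$ for some $r'>r$.*

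*Proof:* We have $(f(v),v-y)=-\mathfrak a(v,v)-F_y(v)$ and $\mathfrak a(v,v)\ge\nu\|\nabla v\|^2-C\|v\|^2$. This gives Assumption 1.

Lemma 3 applies to the linearization $A$ with $\|v\|_*^2=\|v\|^2+\nu\|\nabla v\|^2$. Indeed, the Stokes eigenvalues tend to infinity, $\operatorname{dom}A^*\subset H_1$, and $Y$ is dense in $H_1$. The nonlinearity contributes $\int v\cdot(v\cdot\nabla)Pv=O(\|v\|^3)$, so Assumption 2 holds.

The compact embedding $H_1\subset H$ and lower semicontinuity give
$$h_y(u,E)=\begin{cases}-2\mathfrak a(u,u)-2F_y(u)&\text{if }u\in H_1\text{ and }E=\|u\|^2,\\-\infty&\text{otherwise.}\end{cases}$$
In the first case, the sequence $\Pi_nu$ attains the value.

A Leray–Hopf solution therefore defines a relaxed solution from $\iota(u(0))$, by taking for $E(t)$ the essential right limit of $\|u\|^2$. Theorem 1 gives the first claim.

Conversely, a relaxed solution has $E=\|u\|^2$ almost everywhere. Taking $y=0$ in (2) gives the energy inequality, and scaling $y$ gives the weak formulation. So it is a Leray–Hopf solution from any time $s$ with $E(s)=\|u(s)\|^2$. If its interval is finite, it extends to a global one by restarting from the weak limit at the endpoint. Thus $\iota(\mathcal R^*_{\mathcal D})\subset\tilde{\mathcal R}_{\mathcal D}$.

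A relaxed solution with $E(0)\le r^2$ satisfies $E\le r'^2$ for a short time. It is Leray–Hopf from almost every instant of that period. Hence the compact set $\{E\le r^2\}$ also lies in $\tilde{\mathcal R}_{\mathcal D}$. Theorem 3 gives the remaining claims. □

## 8 Conclusion and perspectives

Under a one-sided growth bound and a local quadratic inequality, relaxed solutions determine exactly what can be certified from finitely many modes and the energy. For the semilinear, delay and fluid equations of Section 7, the certified sets exhaust the maximal RoA in the computational domain. For the first two classes, track networks do so while satisfying the decrease condition by design.

Several questions remain. Firstly, Theorem 3 gives no bound on the number of modes or neurons, and the bound in Theorem 4 is exponential in $(2L+1)T$. Secondly, we reduced the verification of a smooth network to an explicit finite-dimensional inequality only for delay equations. Thirdly, Remark 2 shows that one energy is not always enough for noncompact sets, so further nonlinear inputs would be needed to certify them.

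## Appendix A. Proof of Lemma 3

Since $\operatorname{dom}A^*$ is dense, we can choose $c_1,\dots,c_l$ in it so close to $e_1,\dots,e_l$ that
$$M\|\Pi_lv\|^2\le M\sum_j(v,c_j)^2+\tfrac14\|v\|^2.$$
Let $z_j(t)=e^{tA^*}c_j$. Both $z_j$ and $A^*z_j$ are continuous and decay exponentially. For $v\in\operatorname{dom}A$,
$$2M\sum_j\int_0^\infty(v,z_j)(Av,z_j)\,dt=M\sum_j\int_0^\infty\frac d{dt}(v,z_j)^2\,dt=-M\sum_j(v,c_j)^2.$$

Because $(Av,z_j)=(v,A^*z_j)$, the integrals on the left can be replaced by finite Riemann sums with positive weights, with total error at most $\frac18\|v\|^2$.

Next, replace each of the finitely many vectors $z$ in these sums by an approximation $y_n\in Y$ given by the hypothesis. We have
$$|(v,y_n)(Av,y_n)-(v,z)(Av,z)|\le\|v\|\|y_n\|\,|(Av,y_n-z)|+\|v\|^2\|y_n-z\|\|A^*z\|\le o(1)\|v\|_*^2.$$
So the additional error is at most $\frac18\|v\|_*^2$ for large $n$.

The resulting sum equals $2(Av,Pv)$, where $P$ is a nonnegative combination of finitely many operators $v\mapsto(v,y)y$ with $y\in Y$. Collecting the estimates gives
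$$2(Av,v+Pv)\le\left(-1+\tfrac14+\tfrac18+\tfrac18\right)\|v\|_*^2=-\tfrac12\|v\|_*^2.\qquad\square$$
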